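# The Convergence Rates of the EM Algorithm for Student's t Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the EM algorithm can converge when it estimates the location and squared scale of a univariate Student t distribution with known degrees of freedom $\nu$. If the data take $n\ge3$ distinct values, then every EM sequence converges, possibly to a point of zero scale. The error after $k$ iterations either decays geometrically or is asymptotic to a constant multiple of $k^{-1/j}$, with $j$ a positive integer. For $\nu\ge1$, only $j=1$ can occur. For $\nu<1$, we show that $j\le 2n-4$, that $j\le 2n-5$ if the limit has positive scale, and that $j\le 2n-6$ if the limit is a local maximum of the likelihood. When arbitrary positive case weights are allowed, these bounds are attained for every $\nu<1$, the last one for $n\ge4$. Moreover, for every $\nu<1$, every $j$ occurs for some unweighted sample of distinct observations.

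**Key words.** EM algorithm, Student t distribution, sublinear convergence, relaxed Newton map, parabolic fixed point, quasiconformal surgery.

## 1 Introduction

Fitting a t distribution is one of the original applications of the EM algorithm of Dempster, Laird and Rubin [6]. Tseng [18, Example 1] analyzed it for all degrees of freedom $\nu>0$. He showed that the iterates are bounded and that their cluster points are stationary, provided that the data take at least three values and that each value has relative frequency below $\nu/(1+\nu)$. He remarked that convergence might be slow when these conditions nearly fail. Elsewhere [18, Section 7] he suggested that slow convergence is due in part to the conditional density of the missing data vanishing in the limit.

This raises a question that does not seem to have been asked: *which convergence rates can occur in this example, and how many distinct data values are needed to produce a given rate?*

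Say that a sequence $\phi^k\to\phi^\infty$ converges *geometrically* if $\|\phi^k-\phi^\infty\|=O(\theta^k)$ for some $\theta<1$. Say that it has *index* $j$ if $k^{1/j}(\phi^k-\phi^\infty)$ converges to a nonzero vector. We show that, for data with $n\ge3$ distinct values, every EM sequence either converges geometrically or has an index that is a positive integer (Thm. 1). For each $\nu<1$, the indices that occur for weighted data with between 3 and $n$ distinct values are exactly
$$1,\,2,\,\dots,\,2n-4,$$
and each occurs for an open set of starting points (Thm. 2). Under Tseng's conditions the index is at most $2n-6$, and this is attained by weighted data when $n\ge 4$ and $\nu$ is close to 1. Every index also occurs for unweighted samples satisfying his conditions, with a limit at which the conditional densities are everywhere positive.

Earlier work on the rate of EM for this model concerns the linear regime; see [1, 6, 15]. For $\nu\ge1$ the likelihood has at most one stationary point when $n\ge3$ [5, 12], while for $\nu<1$ it can have several [7, 10, 12]. Sublinear convergence of EM was discussed by Horng [11] (see [18] for a gap in that argument), and the rate $k^{-1/2}$ is known for overspecified Gaussian mixtures [8, 19]. Arguments based on the Łojasiewicz inequality [2] bound the error of a proximal method by some negative power of $k$, but do not identify the power. We know of no earlier determination of the possible exponents for the t model.

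Several of our tools are borrowed. For the Cauchy case $\nu=1$, Okamura and Otobe [17] wrote the likelihood equation as a fixed point equation in the complex plane, and we use the same form for all $\nu$. Counting the solutions of such equations by Fatou's theorem is due to Khavinson and Świątek [14] and Khavinson and Neumann [13]. The ellipse of stationary points in Section 5 is an analogue of the elliptical Einstein rings in [9]. The surgery in Section 6 is the Douady–Hubbard method of changing a multiplier; see [3, 4].

In Section 2 we describe the algorithm. In Section 3 we attach a rational map to the data and use it to bound the degeneracy of the possible limits. In Section 4 we derive the rates. In Section 5 we give examples, including extremal ones for $\nu$ near 1, and in Section 6 we carry these to every $\nu<1$. In Section 7 we discuss what remains open.

Throughout, $\mathrm i=\sqrt{-1}$, subscripts on $L$ and $K$ denote partial derivatives, and $\delta_y$ is the unit mass at $y$. A stationary point always has positive scale. It is *degenerate* if the Hessian there is singular.

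## 2 The EM Algorithm for the t Model

In the model of [18, Example 1], an unobserved variable $x$ has density proportional to $x^{\alpha-1}e^{-\beta x}$. Given $x$, the observation is normal with mean $\mu$ and variance $\vartheta/x$. Put
$$\nu:=2\alpha,\qquad \tau:=\frac{\nu}{1+\nu},\qquad s:=\sigma^2:=2\beta\vartheta,\qquad \phi:=(\mu,s).$$
The data are values $y_1<\dots<y_n$ with weights $w_i>0$ summing to 1. For an *unweighted sample*, the $w_i$ are the relative frequencies. For *weighted data*, they are arbitrary. Up to a constant, the average log-likelihood is $J=(1+\nu)L$, where
$$L(\mu,s):=\frac\tau2\ln s-\frac12\sum_i w_i\ln\big((y_i-\mu)^2+s\big).\tag{1}$$
Tseng's two conditions read as follows.

**A1:** $n\ge3$.

**A2:** $w_i<\tau$ for all $i$.

We assume A1 throughout, and A2 only where stated. Under A2, the upper level sets of $L$ are compact subsets of $\{s>0\}$. We call $y_i$ *heavy* if $w_i>\tau$ and *borderline* if $w_i=\tau$.

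Let $u_i:=s/((y_i-\mu)^2+s)$ and $U:=\sum_iw_iu_i$. The EM iteration is $\phi^{k+1}=M(\phi^k)$, with $s^0>0$, where $M(\mu,s)=(\mu',s')$ is given by
$$\mu'=\frac1U\sum_iw_iu_iy_i,\qquad s'=\frac1{1-\tau}\sum_iw_iu_i(y_i-\mu')^2.\tag{2}$$
The point $M(\bar\phi)$ is the unique maximizer of
$$Q(\phi,\bar\phi):=-\frac{1-\tau}2\ln s-\frac1{2s}\sum_iw_iu_i(\bar\phi)(y_i-\mu)^2,$$
and $L-Q(\cdot,\bar\phi)$ is minimized at $\bar\phi$ [6, 18]. So $M$ strictly increases $L$ except at its fixed points. Using $u_i(y_i-\mu)^2=s(1-u_i)$, we can rewrite (2) as
$$\mu'-\mu=\frac sU L_\mu,\qquad (1-\tau)(s'-s)=2s^2L_s-U(\mu'-\mu)^2.\tag{3}$$
Thus the fixed points of $M$ are the stationary points of $L$. Moreover, $M-\mathrm{id}=P\nabla L$ for an analytic matrix function $P$. At a stationary point we have $U=\tau$ and
$$P=\mathrm{diag}\big(s/\tau,\ 2s^2/(1-\tau)\big)=(-\nabla^2Q)^{-1},$$
where the Hessian is taken in the first argument. Since $\nabla^2L\succeq\nabla^2Q$ there, the Jacobian $DM=I+P\nabla^2L$ is diagonalizable with nonnegative eigenvalues.

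## 3 A Relaxed Newton Map

Identify $(\mu,s)$ with $z=\mu+\mathrm i\sigma$ in the upper half-plane, and define
$$G(z):=\sum_i\frac{w_i}{z-y_i},\qquad N(z):=z-\frac{2\tau}{G(z)},\qquad T(z):=\overline{N(z)}.$$
For an unweighted sample, $N$ is a relaxed Newton map of the polynomial whose roots are the observations. Since $\partial L/\partial z=\tau/(z-\bar z)-G(z)/2$, we have
$$T(z)-z=\frac{2\mathrm i\sigma}{\overline{G(z)}}\,(L_\mu+\mathrm iL_\sigma).\tag{4}$$
So the stationary points of $L$ are the fixed points of $T$ in the upper half-plane. At such a point, the fraction in (4) equals $2\sigma^2/\tau$.

The zeros $t_1<\dots<t_{n-1}$ of $G$ are real and $G'(t_l)<0$. Hence
$$N(z)=(1-2\tau)z+\text{const}+\sum_{l=1}^{n-1}\frac{g_l}{z-t_l},\qquad g_l>0.\tag{5}$$
The degree of $N$ is $n$, or $n-1$ if $\nu=1$. Each $y_i$ is a fixed point of $N$, with
$$N'(y_i)=1-2\tau/w_i.\tag{6}$$
Note that $T\circ T=N\circ N$.

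**Lemma 1** *There are finitely many stationary points. At a stationary point $z_0$, the Hessian of $L$ in $(\mu,\sigma)$ has eigenvalues $\frac{\tau}{2\sigma^2}(-1\pm|N'(z_0)|)$. If $\nu\ge1$, then $z_0$ is nondegenerate.*

**Proof.** Stationary points are fixed by $N\circ N$, which has degree at least 4. This gives finiteness. By (4), $DT(z_0)=I+(2\sigma^2/\tau)\nabla^2L$. As $T$ is antiholomorphic, $DT(z_0)$ has eigenvalues $\pm|N'(z_0)|$. If $\nu\ge1$, then (5) shows that $T$ maps the upper half-plane into itself. Since $N$ is not a Möbius map, Schwarz's lemma gives $|N'(z_0)|<1$. ■

Slow convergence will occur at two kinds of points. We assign an *order* to each.

*Degenerate stationary points.* By Lemma 1, such a point $z_0$ is isolated and its Hessian has one negative eigenvalue. The splitting lemma gives analytic coordinates centered at $z_0$ in which
$$L=L(z_0)+c\,\xi_1^{\,j+2}-\xi_2^2,\qquad c\ne0,\quad j\ge1.\tag{7}$$
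We call $j$ the order of $z_0$. We call $z_0$ *approachable* if $c\,\xi_1^{j+2}<0$ on at least one side of 0. This means that $j$ is odd or that $z_0$ is a local maximum, in which case $j$ is even.

*Borderline values.* Let $w_i=\tau$ and write $\mu=y_i+ms$. Then (1) becomes $L=L^*+sK(s,m)$, where $L^*$ is a constant, $K$ is analytic near $s=0$, and
$$K(0,m)=-\frac\tau2m^2+Am-\frac B2,\qquad A:=\sum_{l\ne i}\frac{w_l}{y_l-y_i},\qquad B:=\sum_{l\ne i}\frac{w_l}{(y_l-y_i)^2}.$$
Let $m(s)$ be the analytic solution of $K_m=0$ with $m(0)=A/\tau$, and put
$$\Lambda(s):=sK(s,m(s))=c\,s^j+O(s^{j+1}),\qquad c\neq0,\quad j\ge1.\tag{8}$$
Here $\Lambda\not\equiv0$, since otherwise there would be a curve of stationary points. We call $j$ the order of $y_i$, and we call $y_i$ *approachable* if $c<0$. In the coordinates $(\mu,s)$,
$$L_\mu=K_m,\qquad L_s=K+sK_s-mK_m=\Lambda'(s)+O(|m-m(s)|).\tag{9}$$

The next lemma will be applied both to $M-\mathrm{id}$, in the coordinates $(\mu,s)$, and to $T-\mathrm{id}$, in the coordinates $(\mu,\sigma)$.

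**Lemma 2** *Let $z_0$ be as in (7), and let $e$ be the vector $\partial/\partial\xi_1$ at $z_0$. Let $X=P\nabla L$, where $P$ is an analytic matrix function and $P(z_0)$ is symmetric positive definite. Then the points near $z_0$ at which $X$ is a multiple of $e$ form an analytic curve tangent to $e$. On this curve, $\xi_2=O(\xi_1^{j+1})$ and*
$$X=\big(\gamma c\,\xi_1^{j+1}+O(\xi_1^{j+2})\big)e\qquad\text{for some }\gamma>0.$$

**Proof.** The matrix $DX(z_0)=P\nabla^2L$ is diagonalizable, has rank one, and annihilates $e$. So its range does not contain $e$, and the implicit function theorem gives the curve. On it write $X=te$, so that $\nabla L=tP^{-1}e$. Pairing with $\partial/\partial\xi_2$ gives $\xi_2=O(t)$. Pairing with $\partial/\partial\xi_1$ gives
$$(j+2)c\,\xi_1^{j+1}=t\big(e^TP(z_0)^{-1}e+O(\xi_1)\big).\qquad■$$

We will use the following theorems of Fatou; see [16, Sections 8, 10]. Let $f$ be a rational map of degree at least 2.

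- The immediate basin of an attracting fixed point of $f$ contains a critical point of $f$.
- Suppose $f(z)=z+a(z-z_0)^r+\cdots$, with $a\ne0$ and $r\ge2$. Call the $r-1$ unit vectors $h$ with $ah^{r-1}<0$ the *attracting directions*. For each of them, the orbit of some critical point of $f$ converges to $z_0$ along that direction.

A *critical pair* is a conjugate pair of nonreal critical points of $N$. A point of the closed upper half-plane *attracts* the pair if the $T$-orbit of one of its members converges to that point. Since $T$ commutes with conjugation, a pair is attracted by at most one such point.

**Lemma 3** *Let $\nu<1$.*

**(a)** *$N$ has at least two real critical points and at most $n-2$ critical pairs.*

**(b)** *$N\circ N-\mathrm{id}$ has a zero of multiplicity $j+1$ at a degenerate stationary point of order $j$, and a zero of multiplicity $2j+1$ at a borderline value of order $j$.*

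**(c)** *Every local maximum and every degenerate stationary point attracts a critical pair. An approachable stationary point of order $j$ attracts at least $(j+1)/2$ pairs.*

**(d)** *An approachable borderline value of order $j$ attracts at least $j/2$ pairs along nonreal directions. If $j$ is even, it also attracts a critical point of $N$ along a real direction.*

**Proof.** (a) By (5), $N'(x)$ tends to $1-2\tau>0$ as $x\to\pm\infty$, and to $-\infty$ as $x\to t_l$. So $N'$ vanishes to the left of $t_1$ and to the right of $t_{n-1}$. There are $2n-2$ critical points in all, counted with multiplicity.

(b) Consider first a stationary point $z_0$. By (4), Lemma 2 applies to $X=T-\mathrm{id}$. Take $z$ on the curve given there. Since $DX(z_0)e=0$, we have $X(T(z))=X(z)+O(\xi_1^{j+2})$. Therefore
$$N(N(z))-z=2\gamma c\,\xi_1^{j+1}e+O(\xi_1^{j+2}).$$
The left side is holomorphic in $z$, so its zero has multiplicity $j+1$. Also, the direction $\pm e$ is attracting exactly when $c\,\xi_1^{j+2}<0$ on the corresponding side.

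Next let $y_i$ be borderline. By (6), $DT(y_i)h=-\bar h$. On the curve $z=y_i+m(\sigma^2)\sigma^2+\mathrm i\sigma$ we have $L_\mu=0$, $L_\sigma=2\sigma\Lambda'(\sigma^2)$ and $G=(1+O(\sigma))\tau/(\mathrm i\sigma)$. So (4) gives
$$X(z)=\frac{4jc}\tau\,\mathrm i\sigma^{2j+1}+O(\sigma^{2j+2}).$$
Since $DX(y_i)$ annihilates the vector $\mathrm i$, we find as before that $N(N(z))-z=2X(z)+O(\sigma^{2j+2})$. So the multiplicity is $2j+1$, and the direction $\mathrm i$ is attracting exactly when $c<0$.

(c) We apply Fatou's theorems to $f=T\circ T$. If $v$ is a critical point of $f$, then $v$ or $T(v)$ is a critical point of $N$. A real point has a real orbit, so only nonreal points can be attracted to a stationary point. By Lemma 1, a nondegenerate local maximum is an attracting fixed point of $f$, so it attracts a pair.

At a degenerate point $z_0$ of order $j$, there are $j\geq1$ attracting directions, and the reflection $DT(z_0)$ permutes them. For each orbit of this permutation, the $T$-orbit of some critical point of $N$ converges to $z_0$ along the directions in that orbit. Different orbits require different pairs. If $z_0$ is approachable, one of $\pm e$ is an attracting direction, and it is fixed by the reflection. So there are at least $1+(j-1)/2$ orbits.

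(d) The attracting directions are $\mathrm ie^{\mathrm i\pi l/j}$, $l=0,\dots,2j-1$. The map $T$ acts on them by $h\mapsto-\bar h$, and conjugation acts by $h\mapsto\bar h$. Under these two reflections, the nonreal directions form $\lceil j/2\rceil$ classes. As in (c), each class requires its own critical pair. If $j$ is even, then $\pm1$ are also attracting directions. ■

## 4 Convergence Rate of the EM Algorithm

We can now describe all EM sequences.

**Theorem 1** *Assume A1. Every EM sequence $\{\phi^k\}$ converges, either to a stationary point or to a point $(y_i,0)$ with $w_i\ge\tau$. Let $J^\infty:=\lim_kJ(\phi^k)$.*

**(a)** *If the limit is stationary, then either the convergence is geometric, or the limit is an approachable point of some order $j$ and the sequence has index $j$. In the second case, $k^{1+2/j}(J^\infty-J(\phi^k))$ has a positive limit.*

**(b)** *If the limit is $(y_i,0)$ and $y_i$ is heavy, then the convergence is geometric. If $y_i$ is borderline, then it is approachable of some order $j$, the sequence has index $j$, and*
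$$k\,(J^\infty-J(\phi^k))\to\frac1{2j^2}.$$

**(c)** *Conversely, every approachable point of order $j$, of either kind, is the limit with index $j$ for a nonempty open set of starting points.*

**(d)** *If $\nu\ge1$, then the convergence is geometric in (a), and $j=1$ in (b).*

**(e)** *If $\nu<1$, then $j\le2n-4$ in (b) and $j\le2n-5$ in (a). If, in (a), the limit is a local maximum or A2 holds, then $j\le 2n-6$.*

The proof uses the following elementary form of center manifold reduction.

**Lemma 4** *Let $(x,y)\mapsto(x',y')$ be analytic near the fixed point $0$. Assume that, at $0$,*
$$\partial x'/\partial x=1,\qquad \partial x'/\partial y=0,\qquad |\partial y'/\partial y|<1.$$
*Let $y=\kappa(x)$ be the curve on which $y'=y$. Assume that on this curve $x'-x=bx^{j+1}+O(x^{j+2})$, with $b\ne0$ and $j\ge1$. Then an orbit converging to $0$ either converges geometrically or has $x_k$ eventually of one sign, with*
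$$k\,x_k^{\,j}\to-\frac1{jb},\qquad y_k-\kappa(x_k)=O(x_k^{j+1}).\tag{10}$$
*On each side of $0$ where $bx^j<0$, a nonempty open set of orbits satisfies (10).*

**Proof.** Put $v=y-\kappa(x)$ and $v'=y'-\kappa(x')$. Near 0,
$$x'-x=bx^{j+1}+O(x^{j+2})+O\big(|v|(|x|+|v|)\big).$$
Also $v'=v+(y'-y)-(\kappa(x')-\kappa(x))$, so that
$$|v'|\le\theta|v|+C|x|^{j+1}$$
for some $\theta<1$ and $C>0$. Let $C_1=2C/(1-\theta)$, and consider the region $|v|\le C_1|x|^{j+1}$.

Outside the region, $|v'|\le\frac{1+\theta}2|v|$. If an orbit eventually stays outside, then $v_k$ decays geometrically, and so does $|x_k|<|v_k/C_1|^{1/(j+1)}$.

Inside the region, $x'=x+bx^{j+1}+O(x^{j+2})$ and $|v'|\le\frac{1+\theta}2C_1|x|^{j+1}$. So the region is forward invariant near 0. If $x\ne0$, then $x'$ has the sign of $x$ and
$$(x')^{-j}-x^{-j}=-jb+O(x).$$
This gives (10). If $x=0$, the orbit is at the fixed point. Finally, every orbit that starts in the region near 0, with $bx^j<0$, converges to 0. ■

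**Proof of Thm. 1.** *Convergence.* By (2), $\{\phi^k\}$ is bounded. Also $L(\phi^k)$ is nondecreasing. At a cluster point $\bar\phi$ with $\bar s>0$, we have $L(M(\bar\phi))=L(\bar\phi)$, so $\bar\phi$ is a fixed point of $M$ and is stationary. By (1), $L$ tends to $-\infty$ at every point with $s=0$, except possibly at the points $(y_i,0)$ with $w_i\ge\tau$.

Near $(y_i,0)$, put $d=(\mu-y_i)^2+s$. Then $U\ge w_is/d$, and $u_l=O(s)$ for $l\ne i$. So (2) gives
$$\mu'-y_i=O(d),\qquad \frac{s'}s=\frac{1-w_i}{1-\tau}+o(1)\qquad\text{as }d\to0.\tag{11}$$
Thus $M$ extends continuously to $(y_i,0)$ and fixes it. By Lemma 1, the bounded sequence $\{\phi^k\}$ has finitely many cluster points. Each is a fixed point at which $M$ is continuous, so the sequence converges.

(a) If the limit is nondegenerate, the eigenvalues of $DM$ are nonnegative and different from 1. An orbit converging to such a hyperbolic fixed point converges geometrically.

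If the limit is degenerate, the eigenvalues are 1 and a number in $[0,1)$. Take linear coordinates $(x,y)$ along the eigenvectors, with $e$ as the first basis vector. Lemma 2, applied to $X=M-\mathrm{id}$, verifies the hypothesis of Lemma 4 with $b=\gamma c$. If the convergence is not geometric, then (10) shows that the limit is approachable and that the index is $j$. Along the orbit, $\xi_1\sim x$ and $\xi_2=O(x^{j+1})$. By (7), the gap in $L$ is asymptotic to $|c|\,|x_k|^{j+2}$.

(b) Let $E=(\mu-y_i)^2/s$. By (11), $E'=O(d^2/s)=O(d)(E+1)$. Since $d\to0$ along the sequence, $E\to0$. Then $d\sim s$, and (11) shows that $m=(\mu-y_i)/s$ remains bounded. If $w_i>\tau$, then (11) gives geometric convergence.

Let $w_i=\tau$. In the coordinates $(s,m)$ we have $u_i=1/(1+m^2s)$, and $u_l/s$ is analytic for $l\ne i$. So $M$ is analytic near $s=0$, and (2) gives
$$s'=s+O(s^2),\qquad m'=A/\tau+O(s).$$
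Hence $(s^k,m^k)\to(0,A/\tau)$, and the Jacobian at this point has the form required in Lemma 4.

On the curve $m'=m$, put $\Delta=s'-s$, so that $\mu'-\mu=m\Delta$. The first equation in (3) gives $L_\mu=O(\Delta/s)$. By (9), and since $K_{mm}=-\tau$ at $s=0$, this yields $m-m(s)=O(\Delta/s)$. The second equation in (3) then gives $(1-\tau)\Delta=2s^2\Lambda'(s)+O(s\Delta)$. Thus
$$\Delta=\frac{2jc}{1-\tau}\,s^{j+1}+O(s^{j+2}).$$
The convergence is not geometric, because $s^{k+1}/s^k\to1$. So Lemma 4 shows that $c<0$, that the index is $j$, and that
$$k\,(s^k)^j\to\frac{1-\tau}{2j^2|c|}.$$
Along the orbit, $m-m(s)=O(s^j)$, so $L=L^*+\Lambda(s)+O(s^{2j+1})$. Since $(1+\nu)(1-\tau)=1$, the limit in (b) follows.

(c) This is the last assertion of Lemma 4, in each of the two settings above.

(d) Stationary points are nondegenerate by Lemma 1. At a borderline value, the Cauchy–Schwarz inequality and A1 give $A^2<(1-\tau)B\le\tau B$. So $\Lambda'(0)=(A^2/\tau-B)/2<0$ and $j=1$.

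(e) By Lemma 3, we have $j/2\le n-2$ in (b) and $(j+1)/2\le n-2$ in (a). At a local maximum $j$ is even, so $j\le2n-6$. Suppose that A2 holds and that the limit is not a local maximum. Then $L$ has a global maximum elsewhere, which attracts a further critical pair. So $(j+1)/2\le n-3$. ■

In particular, under A2 the convergence is always geometric when $n=3$.

## 5 Case Studies of Slow Convergence

We begin with two explicit unweighted samples.

**Example 1.** Take the sample $-5,0,5$ with $\alpha=\frac14$ and $\beta=1$, which is case (b) of [18, Figure 1]. Here $\tau=\frac13$ and all three values are borderline. At the middle value, $A=0$ and $B=2/75$, so $j=1$ and $c=-1/75$. By Thm. 1, an open set of starting points gives $\vartheta^k\sim25/(2k)$ and $J^\infty-J(\phi^k)\sim1/(2k)$. For $\mu^0=0$ this can be checked directly, since (2) reduces to $1/s'=1/s+1/25$.

**Example 2.** Let $\frac13<\nu<1$, so that $\frac14<\tau<\frac12$. Put $u_\pm=\tau\pm\sqrt{\tau(\frac12-\tau)}$, and take the four observations
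$$\pm\sqrt{1/u_+-1},\qquad\pm\sqrt{1/u_--1}.$$
For $\nu=\frac23$ these are $\pm\sqrt{2/3}$ and $\pm2$. Both A1 and A2 hold.

At $(\mu,s)=(0,1)$ we have $\sum_i w_iu_i=\tau$ and $\sum_i w_iu_i^2=\tau/2$. So this point is stationary, and $L_{\mu\mu}=\sum_iw_iu_i(1-2u_i)=0$. By symmetry $L_{\mu s}=0$, so the point is degenerate. It is the only stationary point with $\mu=0$. If it were not a local maximum, symmetry would give two other local maxima, and Lemma 3(c) would require three critical pairs. There are at most two. So it is a local maximum, and its order is $2=2n-6$ by Thm. 1(c), (e). Thus four distinct observations produce the rate $k^{-1/2}$.

For general $n$, we obtain extremal data by discretizing a distribution whose likelihood is constant along half an ellipse.

**Lemma 5** *Let $n\ge3$. For all $\nu<1$ sufficiently close to 1, there are weighted data with $n$ distinct values of each of the following kinds, where K3 and K4 require $n\ge4$.*

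**K1:** *$y_1$ is heavy, and $y_n$ is an approachable borderline value of order $2n-4$.*

**K2:** *$y_1$ and $y_n$ are heavy, and there is a stationary point of order $2n-5$.*

**K3:** *$y_1$ and $y_n$ are heavy, and there is a local maximum of order $2n-6$.*

**K4:** *A2 holds, and there is a local maximum of order $2n-6$.*

**Proof.** *The ellipse.* Put $q=1-2\tau$ and $\epsilon=\sqrt q$, so that $\epsilon\to0$ as $\nu\to1$. Let
$$\omega_q(dt):=\frac{(1+q)\sqrt{4-t^2}}{2\pi\big((1+q)^2-qt^2\big)}\,dt,\qquad|t|\le2.$$
This is a Kesten–McKay law, and $\omega_0$ is the semicircle law. For a measure $\omega$, let $\omega^\epsilon$ denote its image under $t\mapsto\epsilon t$. Define
$$W_0:=\tau\delta_{-1-q}+\tau\delta_{1+q}+q\,\omega_q^\epsilon.$$
Write $z=\zeta+q/\zeta$ with $|\zeta|>\epsilon$. The function $\zeta/(\zeta^2-1)$ is asymptotic to $1/z$ at infinity and has residue $\tau$ at $z=\pm(1+q)$. Stieltjes inversion on $[-2\epsilon,2\epsilon]$ gives the density of $q\omega_q^\epsilon$. Hence
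$$\int\frac{W_0(dy)}{z-y}=\frac\zeta{\zeta^2-1}.$$
On $|\zeta|=1$ we have $z-\bar z=2\tau(\zeta-1/\zeta)$, so this integral equals $2\tau/(z-\bar z)$. Let $L^0$ be the function (1) with $W_0$ as the data. Then every point of the half-ellipse
$$\mu=(1+q)x,\qquad\sigma=(1-q)\sqrt{1-x^2},\qquad|x|<1,\tag{12}$$
is stationary for $L^0$. In particular, $L^0$ is constant on it.

*The discretization.* Put $d=n-2$ and $\eta=\epsilon^{2d+2}$. Let $b_\pm,a_1,\dots,a_{2d-1}$ be parameters in a fixed bounded set, and put $a_0=-b_+-b_-$.

The map from $d$ nodes and $d$ weights to the moments of orders $0,\dots,2d-1$ is a local diffeomorphism at the Gauss quadrature rule for $\omega_0$, by the nonvanishing of a confluent Vandermonde determinant. So, for small $\epsilon$, there is a positive measure $\omega$ with $d$ atoms, depending continuously on the parameters, such that
$$\int t^l\,d(\omega-\omega_q)=\epsilon^{2d-l}a_l,\qquad0\le l<2d.$$
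As $\epsilon\to0$, $\omega$ tends to that Gauss rule. Hence $\int t^{2d}\,d(\omega-\omega_q)\to-1$, because the monic orthogonal polynomials of $\omega_0$ have norm 1. Our data are
$$W:=(\tau+\eta b_-)\delta_{-1-q}+(\tau+\eta b_+)\delta_{1+q}+q\,\omega^\epsilon.$$
This is a probability measure with $n$ atoms. Its $d$ middle weights are less than $\tau$ for small $\epsilon$.

Expanding $\ln|z-\epsilon t|$ in powers of $\epsilon t/z$ gives $L=L^0+\eta H_\epsilon$, where $H_\epsilon$ converges as $\epsilon\to0$ to
$$H_0=-b_+\ln|z-1|-b_-\ln|z+1|-a_0\ln|z|+\sum_{l=1}^{2d-1}\frac{a_l}l\,\mathrm{Re}\,z^{-l}-\frac1{2d}\,\mathrm{Re}\,z^{-2d}.$$
The convergence holds with all derivatives, uniformly in the parameters, away from $0$ and $\pm1$. When $b_+=0$, it also holds near $1$.

Let $\Phi(x)$ be the value of $H_0$ at $x+\mathrm i\sqrt{1-x^2}$. On the unit circle, $\mathrm{Re}\,z^{-l}$ is the $l$th Chebyshev polynomial of $x$. It follows that
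$$R(x):=2^{1-2d}(1-x^2)\Phi'(x)$$
is a monic polynomial of degree $2n-3$, with $R(\pm1)=\pm2^{1-2d}b_\pm$. The map from the parameters to $R$ is an affine bijection onto all such polynomials. We therefore use $R$ as the parameter.

*Kinds K2, K3 and K4.* Take, respectively,
$$R_0=x^{2n-4}(x-\tfrac12),\qquad R_0=x^{2n-5}(x^2-\tfrac14),\qquad R_0=x^{2n-5}(x^2-4),$$
and let $j+1$ be the multiplicity of the zero of $R_0$ at 0. In the first two cases $b_\pm>0$, and in the third $b_\pm<0$. Let
$$R=R_0+\sum_{l=0}^j\rho_lx^l,$$
with $\rho$ in a closed ball about 0 so small that these signs persist.

The function $L$ is strictly concave in $\ln\sigma$. For $\mu$ near 0, put $\Gamma(\mu)=\max_\sigma L$. For $L^0$ this maximum is attained on (12), and it is nondegenerate uniformly in small $\epsilon$. So the implicit function theorem gives
$$\Gamma=\text{const}+\eta H_\epsilon|_{(12)}+O(\eta^2),$$
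with all derivatives. Therefore
$$2^{1-2d}\eta^{-1}(1-\mu^2)\,\Gamma'(\mu)\ \to\ R(\mu)\tag{13}$$
near $\mu=0$, with all derivatives and uniformly in $\rho$.

The Taylor coefficients of orders $0,\dots,j$ of the left side of (13) thus define a continuous map of $\rho$ that converges uniformly to the identity. By Brouwer's theorem, this map has a zero when $\epsilon$ is small. The coefficient of order $j+1$ is close to that of $R_0$, which is negative. At this zero,
$$\Gamma(\mu)=\Gamma(0)+c\mu^{j+2}+O(\mu^{j+3}),\qquad c<0.$$
So $L$ has a stationary point of order $j$, which is a local maximum when $j$ is even.

*Kind K1.* Put $j=2n-4$ and
$$R=x(x-1)^j+\sum_{l=1}^{j-1}\rho_l(x-1)^l.$$
Then $b_+=0$, so $y_n$ is borderline, and $b_->0$ for small $\rho$. Near $(y_n,0)$, the function $H_\epsilon$ is analytic in $(\mu,s)$. So the function $K$ in (8) differs from its counterpart for $L^0$ by $\eta$ times a uniformly bounded analytic function. For $L^0$, the curve $m=m(s)$ is (12) and $\Lambda\equiv0$. The implicit function theorem now gives
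$$\eta^{-1}\Lambda(s)\to\Phi(\sqrt{1-s})-\Phi(1)$$
near $s=0$, with all derivatives and uniformly in $\rho$.

On the right side, the coefficients of $s,\dots,s^{j-1}$ are an invertible triangular linear function of $\rho$. The coefficient of $s^j$ is negative for small $\rho$. Brouwer's theorem again gives a $\rho$ for which (8) holds with this $j$ and with $c<0$. ■

## 6 Further Results on Attainable Rates

Lemma 5 requires $\nu$ to be close to 1. We now remove this restriction from K1, K2 and K3 without adding any data values.

**Theorem 2** *Let $0<\nu<1$. In each statement below, the asserted behavior holds for a nonempty open set of starting points.*

**(a)** *For every $n\ge3$, there are weighted data with $n$ distinct values for which EM converges with index $2n-4$ to a point of zero scale. There are also such data for which it converges with index $2n-5$ to a stationary point and, if $n\ge4$, such data for which it converges with index $2n-6$ to a local maximum.*

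**(b)** *For every $n\ge3+\lceil1/\nu\rceil$, there are weighted data with $n$ distinct values, satisfying A2, for which EM has index $2n-4-2\lceil1/\nu\rceil$. If $n\ge4$ and $\nu$ is sufficiently close to 1, depending on $n$, then the index $2n-6$ is attained under A2.*

**(c)** *For every $j\ge1$ and all sufficiently large $p$, there is an unweighted sample of $p$ distinct observations, satisfying A2, for which EM has index $j$.*

**Proof.** By Thm. 1(c), it suffices to produce approachable points of the stated orders. Let $\tau<\frac12$ correspond to the given $\nu$.

(a) Start from data of kind K1, K2 or K3 for some $\tau_0\in(\tau,\frac12)$. Let $N$ be their map, and let $z_0$ be their approachable point, so that $z_0=y_n$ for K1. We deform $N$ in four steps.

*Step 1: the basin of $y_1$.* By (6), $y_1$ is an attracting fixed point of $N$, with multiplier $\lambda_0\in(-1,1)$. By Lemma 3, $z_0$ attracts $n-2$ critical pairs, and for K1 it does so along nonreal directions. The two remaining critical points are therefore real and simple.

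One of them is attracted to $y_n$. For K2 and K3 this holds because $y_n$ is an attracting fixed point, and for K1 it holds by Lemma 3(d). Hence the immediate basin $\mathcal B$ of $y_1$ contains exactly one critical point.

Exhaust $\mathcal B$ by successive preimages of a small disk about $y_1$. The Riemann–Hurwitz formula shows that these are disks. So $\mathcal B$ is simply connected, and $N:\mathcal B\to\mathcal B$ has degree 2. Since $\mathcal B$ is symmetric about the real axis, a suitable Riemann map commutes with conjugation and identifies $N|_{\mathcal B}$ with $B_{\lambda_0}$, where
$$B_\lambda(u):=u\,\frac{u+\lambda}{1+\lambda u},\qquad|u|<1.$$
We use $u$ as a coordinate on $\mathcal B$.

*Step 2: changing the multiplier.* Fix $\lambda_1\in(\lambda_0,1)$ with $1-\lambda_1<2\tau$, and let $\lambda\in[\lambda_0,\lambda_1]$. Choose a disk $D=\{|u|<r\}$, with $r<1$, that contains the critical values of all these $B_\lambda$. Then $D_\lambda:=B_\lambda^{-1}(D)$ is an analytic Jordan domain that contains $\overline D$ and moves smoothly with $\lambda$.

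By lifting along the boundaries and extending the isotopy, choose a smooth family of diffeomorphisms $\chi_\lambda:\overline{D_{\lambda_0}}\to\overline{D_\lambda}$, commuting with conjugation, such that
$$\chi_{\lambda_0}=\mathrm{id},\qquad\chi_\lambda=\mathrm{id}\ \text{ on }D,\qquad B_\lambda\circ\chi_\lambda=B_{\lambda_0}\ \text{ on }\partial D_{\lambda_0}.$$
Define $\tilde N_\lambda$ to be $B_\lambda\circ\chi_\lambda$ on $D_{\lambda_0}$ and $N$ elsewhere. This is a quasiregular map of degree $n$ with the same fixed points as $N$.

The map $\tilde N_\lambda$ is holomorphic except on the closed annulus between $\partial D$ and $\partial D_{\lambda_0}$. The interior of the annulus is mapped into $D$, and $D$ is forward invariant, so an orbit visits that interior at most once. Pull back the standard complex structure from $D$ by the iterates of $\tilde N_\lambda$, and use the standard structure at all points that never reach $D$. This gives an invariant Beltrami coefficient of norm less than 1. It is symmetric under conjugation and is continuous in $\lambda$ in the $L^\infty$ norm.

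By the measurable Riemann mapping theorem with parameters [3, 4], this coefficient is the dilatation of a unique quasiconformal homeomorphism $\psi_\lambda$ fixing $y_1,y_n,\infty$, and $\psi_\lambda$ depends continuously on $\lambda$. By uniqueness, $\psi_\lambda$ commutes with conjugation. It preserves the upper half-plane. Thus
$$N_\lambda:=\psi_\lambda\circ\tilde N_\lambda\circ\psi_\lambda^{-1}$$
is a continuous family of real rational maps of degree $n$, with $N_{\lambda_0}=N$ and $N_\lambda'(y_1)=\lambda$.

*Step 3: recovering the data.* The map $N_\lambda$ has the $n+1$ distinct fixed points $\psi_\lambda(y_1),\dots,\psi_\lambda(y_n),\infty$. Since its degree is $n$, these are all its fixed points and each is simple. So their multipliers, which are real, never equal 1. By continuity and (5), (6), the multipliers at the finite fixed points remain below 1, and the multiplier at $\infty$ remains above 1.

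Write the multiplier at $\infty$ as $1/(1-2\tau(\lambda))$, so that $0<\tau(\lambda)<\frac12$. The rational function $2\tau(\lambda)/(z-N_\lambda(z))$ is asymptotic to $1/z$ at infinity. Its poles are simple and lie at the points $\psi_\lambda(y_i)$, with residues
$$w_i(\lambda)=\frac{2\tau(\lambda)}{1-N_\lambda'(\psi_\lambda(y_i))}>0.$$
These residues sum to 1. So $N_\lambda$ is the map attached to the weighted data $(\psi_\lambda(y_i),w_i(\lambda))$ and the parameter $\tau(\lambda)$. Moreover,
$$\tau(\lambda_0)=\tau_0>\tau,\qquad 2\tau(\lambda_1)=w_1(\lambda_1)(1-\lambda_1)<2\tau.$$
Hence $\tau(\lambda)=\tau$ for some $\lambda$.

*Step 4: the order is preserved.* The points $z_0$ and $\bar z_0$ lie outside $\mathcal B$, so $\psi_\lambda$ conjugates $N$ to $N_\lambda$ near them. The multiplicity of a zero of $N\circ N-\mathrm{id}$ is a fixed point index, and is therefore invariant under topological conjugacy.

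For K2 and K3, $\psi_\lambda(z_0)$ is thus a stationary point, and Lemmas 1 and 3(b) show that it is degenerate of the same order. For K1, the multiplier at $y_n$ has square 1 and is not 1. So $y_n$ remains borderline by (6), and it has the same order by Lemma 3(b).

In each case, the leading coefficient of $\Gamma-\text{const}$ or of $\Lambda$ at this point is continuous in $\lambda$ and never vanishes. It therefore keeps its sign. So the point remains approachable, and for K3 it remains a local maximum.

(b) The second assertion is K4. For the first, we use the stability of the construction in Lemma 5. Fix a small $\epsilon$, corresponding to some $\tau_0>\tau$, such that the map of $\rho$ defined by (13) differs from the identity by less than half the radius of the ball. Brouwer's theorem then applies equally to any continuous family of data whose function (1) is close, up to an additive constant and a fixed positive factor, to that of $W(\rho)$. Closeness is required for finitely many derivatives near the top of the ellipse, uniformly in $\rho$.

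Put $\kappa=\lceil1/\nu\rceil-1$, and take the family $W(\rho)$ of kind K4 with $n-\kappa\ge4$ values. Multiply its weights by $\tau/\tau_0$, and divide the remaining mass equally among the points $Y+1,\dots,Y+\kappa$. As $Y\to\infty$, the function (1) for the new data and the parameter $\tau$ converges, up to an additive constant and with all derivatives, to $\tau/\tau_0$ times the old one. For large $Y$, we therefore obtain a local maximum of order $2(n-\kappa)-6$.

The old weights are now less than $\tau$. So are the new ones, because
$$1-\tau/\tau_0<1-2\tau=\tau(1/\nu-1)\le\kappa\tau.$$
Thus A2 holds.

(c) Take the family of kind K2 or K3 with order $j$, according as $j$ is odd or even, and add distant mass as in (b). Convolve each of the resulting measures with a centered normal law of small variance. Take as the sample its quantiles of levels $l/(p+1)$, $l=1,\dots,p$. These are distinct and depend continuously on $\rho$.

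The derivatives of $L$ are integrals of bounded continuous functions of $y$. So they are approximated uniformly in $\rho$ if the variance is small enough and $p$ is then large enough. The stability noted in (b) gives a sample with an approachable stationary point of order $j$. Finally, A2 holds once $p>1/\tau$. ■

Combining Thm. 1(e) with Thm. 2(a), applied to each number of values from 3 to $n$, gives the list of indices $1,\dots,2n-4$ stated in Section 1.

## 7 Sources of Slow Convergence and Open Questions

The model exhibits two mechanisms for slow convergence. The first is a borderline value, where the scale tends to zero. This is the case of equality in Tseng's frequency condition. The log-likelihood gap is then of order $1/k$, and by Thm. 1(b) its constant depends on the data and on $\nu$ only through $j$.

The second is a degenerate stationary point. There the conditional densities of the missing data are gamma densities and are everywhere positive, so the diagnostic suggested in [18, Section 7] does not detect it. By Thm. 2(c), when $\nu<1$ this mechanism produces every rate $k^{-1/j}$ for unweighted samples satisfying A1 and A2.

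Two refinements are not settled here. Under A2, for fixed $\nu<1$ and $n\ge3+\lceil1/\nu\rceil$, we have only placed the largest index between $2n-4-2\lceil1/\nu\rceil$ and $2n-6$. Also, our extremal data for general $n$ have real weights. The bounds of Thm. 1 apply to unweighted samples, and Example 2 attains one of them, but we do not claim that unweighted samples attain them for every $n$.
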